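# Selecting the Tolerance under Arbitrary Restrictions: A Stein-Type Criterion and Its Sharp Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A researcher who doubts a restriction can impose it up to a tolerance, $h(\theta)\le c$, and let the data choose $c$. We determine how well this can be done when the restriction is arbitrary. In a Gaussian model with $p$ parameters and $M$ competing restriction functions, we give a criterion built from two minimized residual sums of squares. Its expected loss exceeds that of the best restriction and tolerance chosen in hindsight by at most a universal constant times $\sigma^2p^{5/6}\{\log(pM)\}^{1/3}$. No convexity, smoothness or complexity condition is needed, and the tolerances may form a continuum. We prove that no selection rule improves this order, including its logarithm, even for a single polynomial restriction. Selection with regret $o(\sigma^2p)$ is therefore possible for all restrictions exactly when $\log M=o(\sqrt p)$. The minimized criterion also estimates how informative the restrictions are.

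Keywords: model uncertainty; nonlinear restrictions; tolerance selection; Stein-type risk; oracle inequality; minimax regret.

JEL codes: C13, C44, C52, C61.

## 1 Introduction

Economic restrictions are usually approximate and often nonlinear. Lee and Maasoumi (2026) impose them through a constraint $g(\theta)'\Sigma^{-1}g(\theta)\le c$ and choose $c$ by minimizing an estimate of risk. Their analysis fixes the dimension, linearizes the bias, and assumes that the criterion converges uniformly. It leaves open the question on which the approach rests: can a tolerance chosen from the data perform as well as the best one?

For ridge restrictions the answer is yes (Kneip, 1994). Nonlinear restrictions are harder. Their feasible sets need not be convex, so the constrained estimator can jump when either the data or the tolerance moves. Derivative-based risk estimates miss these jumps. Nor can one approximate the path of estimators by a fixed grid of tolerances.

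We answer the question for every restriction with closed feasible sets. Our criterion adds a little noise to the data, solves the constrained problem once more, and takes a linear combination of the two optimal values. Its minimizer has risk

$$
\text{expected loss of the best choice in hindsight}\;+\;O\big(\sigma^2p^{5/6}\{\log(pM)\}^{1/3}\big).
$$

The leading constant is one, and the remainder depends on neither the restrictions nor the true parameter. Since the benchmark uses hindsight, the rule matches every other way of choosing the tolerance up to this remainder.

The proof does not require the criterion to be accurate along the whole path. Up to a common constant and a small error, it never understates the loss. It also never exceeds the loss that would arise if the same noise were slightly larger. Nesting of the feasible sets makes both statements uniform in $c$.

Our second result is that the remainder has the right order. We construct polynomial restrictions for which every selection rule loses this much with probability bounded away from zero. General nonlinear restrictions thus carry a price polynomially larger than the $\sigma^2\sqrt p$ of ridge.

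Section 1.1 reviews earlier work, and Section 2 defines the criterion. Section 3 gives the upper and lower bounds. Section 4 treats informativeness, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

### 1.1 Related literature

**Uncertain restrictions.** Hansen (2016) studies shrinkage toward smooth restrictions under local asymptotics, where they become linear. Armstrong, Kline and Sun (2025) adapt to an unknown bound on misspecification for a scalar target. We keep the constrained estimators of Lee and Maasoumi (2026) and study their selection in finite samples, without linearization.

**Tuning by risk estimation.** For ordered linear smoothers, minimizing the unbiased risk estimate of Stein (1981) costs the square root of the oracle risk (Kneip, 1994). Averaging reduces this cost to a constant (Bellec and Yang, 2020). Bellec and Zhang (2021) treat finite families of Lipschitz estimators, and Miolane and Montanari (2021) treat the Lasso path under Gaussian designs. Tibshirani and Rosset (2019) study the optimism caused by tuning. For discontinuous estimators, Stein's formula needs a correction (Hansen and Sokol, 2014; Mikkelsen and Hansen, 2018). Complexity penalties cover nonconvex models (Birgé and Massart, 2001), but their benchmark is a multiple of a penalized risk bound.

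**Perturbation methods.** Estimating risk by adding noise is due to Breiman (1992) and Ye (1998). Tian (2020) and Oliveira, Lei and Tibshirani (2024) obtain unbiased estimates of the risk at an inflated noise level. Our criterion belongs to this family, although it uses optimal values in place of fitted values. We know of no earlier oracle inequality for arbitrary nested constraints, and of no matching lower bound.

**Borrowed tools.** We localize Gaussian suprema as in Chatterjee (2014). Bracketing the derivative of a convex value function by difference quotients is a device of statistical mechanics (Griffiths, 1964). The lower bound uses random codes near capacity (Polyanskiy, Poor and Verdú, 2010), the change of measure of Verdú and Han (1994), and random coverings of spheres (Wyner, 1967).

## 2 Theory framework

We observe

$$
Y=\theta^0+\sigma Z,\qquad Z\sim N(0,I_p),\qquad p\ge3,
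$$

with $\sigma$ known and $\theta^0$ unrestricted. This includes Gaussian linear regression with any design of rank $p$. In that case $\theta$ holds the coordinates of the regression function in an orthonormal basis of the column space, $Y$ is the unrestricted estimator, and $\|\theta-\theta^0\|^2$ is prediction loss.

**Assumption 2.1 (Closed feasible sets).** The functions $h_1,\dots,h_M:\mathbb R^p\to[0,\infty]$ are lower semicontinuous. The candidate set $\mathcal C\subset[0,\infty]$ is Borel and contains $\infty$.

This is our only standing assumption on the restrictions. Any $h=g'\Sigma^{-1}g$ with continuous $g$ satisfies it. Including $c=\infty$ allows the researcher to discard the restrictions.

For $\alpha=(j,c)$, let $\Theta_\alpha=\{\theta:h_j(\theta)\le c\}$. Let $\mathcal A$ collect the pairs for which this set is nonempty. Write

$$
Q_\alpha(y)=\min_{\theta\in\Theta_\alpha}\|y-\theta\|^2,
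$$

and let $\Pi_\alpha(y)$ be the set of minimizers. The constrained estimator is any measurable choice $\hat\theta(\alpha)\in\Pi_\alpha(Y)$. Its loss is $L(\alpha)=\|\hat\theta(\alpha)-\theta^0\|^2$.

**Definition 2.1 (Hindsight benchmark).** For $s\ge1$, let

$$
L_s^*=\inf\{\|\theta-\theta^0\|^2:\ \theta\in\Pi_\alpha(\theta^0+s\sigma Z),\ \alpha\in\mathcal A\},\qquad L^*=L_1^*.
$$

The regret of a data-driven choice $\check\alpha$ is $L(\check\alpha)-L^*\ge0$.

These infima are Lebesgue measurable, because their strict sublevel sets are projections of Borel sets. Taking $c=\infty$ shows that $L_s^*\le s^2\sigma^2\|Z\|^2$.

**Definition 2.2 (Selection criterion).** Fix $0<\tau\le1/4$ and set $\epsilon=\{(1-\tau)^{-2}-1\}^{1/2}$. Draw one independent $W\sim N(0,I_p)$, and put $Y^*=Y+\sigma\epsilon W$. Define

$$
\widehat S(\alpha)=\frac{Q_\alpha(Y)-(1-\tau)Q_\alpha(Y^*)}{\tau}.\tag{1}
$$

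Let $\hat\alpha$ be any measurable choice with $\widehat S(\hat\alpha)\le\inf_{\mathcal A}\widehat S+\sigma^2$.

**Shadow-price interpretation.** Take $\sigma=1$ and attach a price $u$ to the loss:

$$
G_\alpha(z,u)=\max_{\theta\in\Theta_\alpha}\{2z'(\theta-\theta^0)-u\|\theta-\theta^0\|^2\}.\tag{2}
$$

At $(z,u)=(Z,1)$ this is constrained least squares. By the envelope theorem, the loss equals $-\partial G_\alpha/\partial u$ wherever the derivative exists. The researcher cannot vary $u$ directly, because $\theta^0$ is unknown. Adding noise lowers $u$ to $1-\tau$ and replaces $Z$ by a highly correlated copy. Criterion (1) is the resulting difference quotient, up to a term free of $\alpha$.

**Why derivatives do not suffice.** Let $\theta^0=0$, with feasible sets $\{0\}\subset(\sigma/10)\mathbb Z^p\subset\mathbb R^p$. The lattice fit has zero Jacobian almost everywhere. Stein's divergence criterion therefore selects it with probability tending to one. Its loss is about $\sigma^2p$, while $L^*=0$.

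## 3 Finite-sample theory

We first compare the selected fit with the hindsight benchmark at slightly inflated noise. We then bound the cost of that inflation and show that the resulting rate is optimal. Throughout, $C$ denotes universal constants.

### 3.1 An oracle inequality along the whole path

Nested feasible sets have pointwise ordered value functions. The next lemma shows that this ordering can replace a complexity condition.

**Lemma 3.1 (Stability of ordered families).** Let $Z,Z^*$ be jointly Gaussian, each $N(0,I_p)$, with cross-covariance $(1-\tau)I_p$. Let $\mathcal F$ be a family of 1-Lipschitz functions, totally ordered pointwise, with $|f(0)|\le\rho$. For every $v>0$,

$$
\Pr\Big(\sup_{f\in\mathcal F}|f(Z)-f(Z^*)|>\sqrt\tau(1+2v)\Big)
\le4\Big(1+\frac{2(\rho+\sqrt p)}{\sqrt\tau}\Big)e^{-v^2/2}.
$$

**Proof.** Appendix A.1.

**Theorem 3.1 (Oracle inequality).** Let $s=1/(1-2\tau)$. For every $x\ge0$, with probability at least $1-e^{-x}$,

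$$
\sqrt{L(\hat\alpha)}\le\sqrt{L_s^*}+C\sigma\sqrt{\frac{\log(pM/\tau)+x}{\tau}}.
$$

Moreover,

$$
\sqrt{\mathbb EL(\hat\alpha)}\le\sqrt{\mathbb EL_s^*}+C\sigma\sqrt{\frac{\log(pM/\tau)}{\tau}}.\tag{3}
$$

**Proof.** Appendix A.2.

### 3.2 The price of selecting the tolerance

Call $\Gamma$ a *sensitivity bound* in any of the following cases:

- $\Gamma=\sqrt{p\log p}$, for arbitrary restrictions;
- $\Gamma=(1+\|\theta^0\|/\sigma)\sqrt{\log p}$, if every $\Theta_\alpha$ is a cone, convex or not;
- $\Gamma=1$, if every $\Theta_\alpha$ is convex.

**Proposition 3.1 (Cost of inflating the noise).** For $1\le s\le2$, we have $L_s^*\ge L^*$ and

$$
\mathbb E(L_s^*-L^*)\le C\sigma^2(s-1)p^{3/2}.\tag{4}
$$

If $\Gamma$ is a sensitivity bound and $(s-1)\Gamma\le1$, then

$$
\sqrt{\mathbb EL_s^*}\le\{1+C(s-1)\Gamma\}\sqrt{\mathbb EL^*}+C\sigma.\tag{5}
$$

**Proof.** Appendix A.3.

Balancing (3) against (4) gives the main upper bound. Write

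$$
r_{p,M}=p^{5/6}\{\log(pM)\}^{1/3}.
$$

**Theorem 3.2 (Universal regret bound).** Suppose that $\log M\le\sqrt p$, and take $\tau=\frac14\{\log(pM)/p^2\}^{1/3}$. For all restrictions satisfying Assumption 2.1 and all $\theta^0$,

$$
\mathbb E\{L(\hat\alpha)-L^*\}\le C\sigma^2r_{p,M}.
$$

**Proof.** Appendix A.4.

**Corollary 3.1 (Relative efficiency).** If $\Gamma$ is a sensitivity bound and $\tau\le1/(4\Gamma)$, then

$$
\sqrt{\mathbb EL(\hat\alpha)}\le(1+C\tau\Gamma)\sqrt{\mathbb EL^*}+C\sigma\sqrt{\log(pM/\tau)/\tau}.
$$

In particular, a suitable $\tau$ gives $\mathbb EL(\hat\alpha)/\mathbb EL^*\to1$ whenever $\mathbb EL^*/\{\sigma^2\Gamma\log(pM)\}\to\infty$.

**Proof.** Appendix A.4.

### 3.3 A matching lower bound

**Theorem 3.3 (Optimality).** There are universal constants $c_1>0$ and $p_0$ with the following property. Let $p\ge p_0$, $M\ge1$ and $\log M\le\sqrt p$. Then there are polynomials $g_1,\dots,g_M$ and a finite set $\mathcal C\ni\infty$ such that, with $h_j=g_j^2$, every possibly randomized selection rule $\check\alpha$ satisfies

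$$
\sup_{\|\theta^0\|^2\le\sigma^2p}\Pr\{L(\check\alpha)-L^*\ge c_1\sigma^2r_{p,M}\}\ge c_1.
$$

**Proof.** Appendix A.5.

The unrestricted estimator has expected regret at most $\sigma^2p$, and the worst-case regret is nondecreasing in $M$. Theorems 3.2 and 3.3 therefore give, for $p\ge p_0$ and every $M$,

$$
\sup_{h_1,\dots,h_M,\,\mathcal C}\ \inf_{\check\alpha}\ \sup_{\theta^0}\ \mathbb E\{L(\check\alpha)-L^*\}\ \asymp\ \sigma^2\min\{p,\ r_{p,M}\}.\tag{6}
$$

This is $o(\sigma^2p)$ if and only if $\log M=o(\sqrt p)$.

**Remark 3.1 (Source of the lower bound).** The parameter in the proof consists of blocks, each drawn from a codebook near the limit of reliable decoding. With constant probability, the true word of some block fits well enough to appear on the tolerance path but cannot be singled out from false words. The restriction gives a discount in loss to borderline words only. It also amplifies them, so that a false word costs more than the discount. Collecting the discount then requires hindsight.

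## 4 Extension: estimating informativeness

Lee and Maasoumi (2026) distinguish the validity of a restriction from its relevance for estimation. A direct measure of relevance is the largest reduction in loss that the restrictions permit:

$$
\mathcal I=\|Y-\theta^0\|^2-L^*.
$$

This can be of order $\sigma^2p$ even when every restriction is false. The minimized criterion estimates it with no further correction for selection.

**Theorem 4.1 (Informativeness).** Under the conditions of Theorem 3.2, the estimator $\widehat{\mathcal I}=-\widehat S(\hat\alpha)$ satisfies

$$
\mathbb E|\widehat{\mathcal I}-\mathcal I|\le C\sigma^2r_{p,M}.
$$

**Proof.** Appendix A.6.

## 5 Applications

**Nonlinear cross-parameter restrictions.** Suppose that the polynomial growth restrictions of Lee and Maasoumi (2026) are imposed on coefficients that vary across many groups. Theorem 3.2 applies whatever their degree or singularities. With $q$ restrictions, one may also let $h_j$ run over all $2^q$ subsets of them. The regret per parameter then vanishes if $q=o(\sqrt p)$.

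**Subset size, rank and breaks.** Bounds on the number of regressors, the rank of a mean matrix, or the number of structural breaks define closed cones. For best-subset regression with any design, Corollary 3.1 gives a risk ratio tending to one, for suitable $\tau$, whenever

$$
\mathbb EL^*/\sigma^2\gg(1+\|\theta^0\|/\sigma)\log^{3/2}p.
$$

**Penalized estimators.** A global minimizer $\hat\theta$ of $\|Y-\theta\|^2+\lambda h(\theta)$ is a constrained fit at $c=h(\hat\theta)$. With $\mathcal C=[0,\infty]$, our benchmark is thus at least as good as every data-driven choice of the shadow price $\lambda\ge0$. This holds for convex and nonconvex penalties alike.

## 6 Conclusion

A tolerance can be selected with vanishing regret per parameter for every restriction with closed feasible sets. One additional solution of the constrained problem per candidate suffices, and (6) gives the exact order of the worst-case price.

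The results concern Gaussian errors with known variance, prediction loss, and global solutions of the constrained problems. The lower bound applies to rules that select among constrained fits, and does not cover arbitrary combinations of them. We do not claim that Corollary 3.1 or Theorem 4.1 is sharp. Extending the criterion to general M-estimation remains open.

## Appendix

We take $\sigma=1$ throughout. We use Gaussian concentration in the following form: if $f$ is 1-Lipschitz, then $\Pr\{f(Z)>\mathbb Ef(Z)+v\}\le e^{-v^2/2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.6).

### A.1 Proof of Lemma 3.1

By separability under locally uniform convergence, we may take $\mathcal F$ countable. Write

$$
Z=\sqrt{1-\tau}\,V+\sqrt\tau\,\xi,\qquad Z^*=\sqrt{1-\tau}\,V+\sqrt\tau\,\xi^*,
$$

where $V,\xi,\xi^*$ are independent standard Gaussian vectors. Condition on $V$, and put $m(f)=\mathbb E\{f(Z)\mid V\}=\mathbb E\{f(Z^*)\mid V\}$. Then $|m(f)|\le R:=\rho+\mathbb E(\|Z\|\mid V)$.

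Partition $\mathcal F$ into at most $1+2R/\sqrt\tau$ classes, on each of which $m$ varies by at most $\sqrt\tau$. The lower and upper envelopes $\underline f,\overline f$ of a class are 1-Lipschitz. Total ordering makes them monotone limits of members of the class. Hence $m(\overline f)-m(\underline f)\le\sqrt\tau$.

Outside an event of conditional probability at most $4e^{-v^2/2}$, we have $\overline f\le m(\overline f)+\sqrt\tau v$ and $\underline f\ge m(\underline f)-\sqrt\tau v$ at both $Z$ and $Z^*$. Every member of the class then satisfies $|f(Z)-f(Z^*)|\le\sqrt\tau(1+2v)$. Sum over the classes and use $\mathbb ER\le\rho+\sqrt p$. ∎

### A.2 Proof of Theorem 3.1

Translate the problem so that $\theta^0=0$. Put $t_1=1-\tau$, $t_2=1-2\tau$ and $Z^*=t_1Y^*$. Then $(Z,Z^*)$ is as in Lemma 3.1.

**Step 1: The criterion as a difference quotient.** Completing the square in (2) gives $G_\alpha(z,u)=\|z\|^2/u-uQ_\alpha(z/u)$, with maximizers $\Pi_\alpha(z/u)$. Therefore

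$$
D(\alpha):=\frac{G_\alpha(Z^*,t_1)-G_\alpha(Z,1)}{\tau}=\widehat S(\alpha)+D_0,
\qquad D_0=\frac{\|Z^*\|^2/t_1-\|Z\|^2}{\tau}.\tag{A.1}
$$

**Step 2: Exchanging the two noise vectors.** Set $\rho_0=\sqrt p+\sqrt{2(x+2)}$ and $\rho=10\rho_0/\sqrt\tau$. With probability at least $1-2e^{-x-2}$, both $\|Z\|$ and $\|W\|$ are at most $\rho_0$.

For $r\in\{1,2,4,\dots\}$ with $r\le2\rho$, let $G_\alpha^r$ be the maximum in (2) restricted to $\|\theta\|\le r$, whenever this is feasible. Fix $j$, $r$ and $u\in\{t_1,t_2\}$. The functions $G_{(j,c)}^r(\cdot,u)/(2r)$ are 1-Lipschitz, ordered in $c$, and bounded by $\rho$ in absolute value at zero.

Apply Lemma 3.1 and a union bound over $(j,r,u)$. With probability at least $1-e^{-x}/2$, we obtain simultaneously

$$
|G_\alpha^r(Z,u)-G_\alpha^r(Z^*,u)|\le\tfrac12r\tau\delta,
\qquad \delta=C\sqrt{\{\log(pM/\tau)+x\}/\tau}\ \ge1.
$$

Work on the intersection of these events. Given $\theta\in\Theta_\alpha$ with $\|\theta\|\le\rho$, choose $r$ with $\|\theta\|\le r\le2(\|\theta\|+1)$. For $u\in\{t_1,t_2\}$ this yields

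$$
2Z'\theta-u\|\theta\|^2\le G_\alpha(Z^*,u)+\tau\delta(\|\theta\|+1),\tag{A.2}
$$

together with the same inequality with $Z$ and $Z^*$ interchanged.

**Step 3: Lower bound at the selected candidate.** The criterion vanishes at $c=\infty$, so $Q_{\hat\alpha}(Y)\le t_1Q_{\hat\alpha}(Y^*)+\tau$. The function $\sqrt{Q_{\hat\alpha}}$ is 1-Lipschitz, $\epsilon\le2\sqrt\tau$, and $1-\sqrt{t_1}\ge\tau/2$. It follows that $\sqrt{Q_{\hat\alpha}(Y)}\le6\rho_0/\sqrt\tau$, and so $\|\hat\theta(\hat\alpha)\|\le\rho$.

Apply (A.2) to $\hat\theta(\hat\alpha)$ with $u=t_1$. Its left side is $G_{\hat\alpha}(Z,1)+\tau L(\hat\alpha)$. Thus

$$
D(\hat\alpha)\ge L(\hat\alpha)-\delta\big(\sqrt{L(\hat\alpha)}+1\big).\tag{A.3}
$$

**Step 4: Upper bound at a competitor.** Take $\alpha$ and $\vartheta\in\Pi_\alpha(sZ)$ with $a:=\|\vartheta\|\le s\|Z\|$. Such pairs suffice to compute $L_s^*$. Since $\vartheta$ attains $G_\alpha(Z,t_2)$, and $G_\alpha$ is convex in $u$,

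$$
G_\alpha(Z,t_2)\le G_\alpha(Z,1)+2\tau a^2,\qquad G_\alpha(Z,t_1)\le G_\alpha(Z,1)+\tau a^2.
$$

Take $\theta^*\in\Pi_\alpha(Y^*)$ and put $b=\|\theta^*\|$. Then $b\le2\|Y^*\|+a\le6\rho_0$. Apply the interchanged form of (A.2) to $\theta^*$, first with $u=t_1$ and then with $u=t_2$. This gives

$$
D(\alpha)\le\min\{a^2,\ 2a^2-b^2\}+\delta(b+1).
$$

If $b\le a+\delta$, use the first term. Otherwise use the second, noting that $b^2-\delta b\ge a^2$. In either case $D(\alpha)\le a^2+\delta a+2\delta^2$. Since $D(\hat\alpha)\le D(\alpha)+1$,

$$
D(\hat\alpha)\le L_s^*+\delta\sqrt{L_s^*}+3\delta^2.\tag{A.4}
$$

**Step 5: Conclusion.** Inequalities (A.3) and (A.4) imply

$$
\big(\sqrt{L(\hat\alpha)}-\delta/2\big)^2\le\big(\sqrt{L_s^*}+\delta/2\big)^2+4\delta^2.
$$

Hence $\sqrt{L(\hat\alpha)}\le\sqrt{L_s^*}+3\delta$, which is the first assertion.

Let $\delta_*$ be the smallest number $\delta\ge1$ for which (A.3) and (A.4) hold. Integrating the tail bound over $x$ gives

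$$
\mathbb E\delta_*^2\le C\log(pM/\tau)/\tau.\tag{A.5}
$$

Minkowski's inequality now yields (3). ∎

### A.3 Proof of Proposition 3.1

Write $L_s^*=\lambda(sZ)$, where $0\le\lambda(z)\le\|z\|^2$.

**Step 1: Monotonicity.** Translate to $\theta^0=0$. For $s>1$, take $\theta_1\in\Pi_\alpha(Z)$ and $\theta_s\in\Pi_\alpha(sZ)$. These maximize (2) at $z=Z$ with $u=1$ and $u=1/s$, respectively. Adding the two optimality inequalities gives $\|\theta_s\|\ge\|\theta_1\|$. Thus $L_s^*\ge L^*$.

**Step 2: Arbitrary restrictions.** Put $\psi(s)=\mathbb E\lambda(sZ)$. Differentiating the Gaussian density gives

$$
\psi'(s)=s^{-1}\mathbb E\{\lambda(sZ)(\|Z\|^2-p)\}.
$$

Cauchy–Schwarz bounds this by $Cp^{3/2}$, which proves (4).

Next choose $v=C\sqrt{p\log p}$ so that $\Pr(\|Z\|^2>p+v)\le p^{-4}$. Splitting the expectation on this event gives $\psi'(s)\le v\psi(s)+C$. Hence $\psi(s)\le e^{(s-1)v}\{\psi(1)+C\}$, which proves (5) in this case.

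**Step 3: Convex restrictions.** With the notation of Step 1, the projection inequalities are

$$
(Z-\theta_1)'(\theta_s-\theta_1)\le0,\qquad (Z-\theta_s/s)'(\theta_1-\theta_s)\le0.
$$

Add them and apply Cauchy–Schwarz to get $(\|\theta_s\|/s-\|\theta_1\|)(\|\theta_s\|-\|\theta_1\|)\le0$. Therefore $L_s^*\le s^2L^*$.

**Step 4: Cones.** Return to the original coordinates and put $v=(1-1/s)\theta^0$, so that $\|v\|\le1$. Since $\Pi_\alpha(\theta^0+sZ)=s\Pi_\alpha(\theta^0+Z-v)$,

$$
\sqrt{L_s^*}\le s\sqrt{\lambda(Z-v)}+(s-1)\|\theta^0\|.
$$

Also $\mathbb E\lambda(Z-v)=\mathbb E\{\lambda(Z)e^{-v'Z-\|v\|^2/2}\}$. On the event $-v'Z\le3\|v\|\sqrt{\log p}$, the weight is at most $e^{3(s-1)\Gamma}$. The complement has probability at most $p^{-9/2}$ and contributes at most $C$, by Cauchy–Schwarz. This proves (5). ∎

### A.4 Proofs of Theorem 3.2 and Corollary 3.1

We have $s-1\le4\tau$ and $\mathbb EL_s^*\le4p$. For the stated $\tau$, also $\log(pM/\tau)\le C\log(pM)$. Squaring (3) and using (4) gives

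$$
\mathbb E\{L(\hat\alpha)-L^*\}\le C\Big\{\tau p^{3/2}+\sqrt{p\log(pM)/\tau}+\log(pM)/\tau\Big\}.
$$

Each term is $O(r_{p,M})$ when $\log M\le\sqrt p$. This proves the theorem.

The inequality in the corollary follows from (3) and (5). For its last assertion, take $\tau=\{\log(pM)/(\Gamma\,\mathbb EL^*)\}^{1/2}$. This is eventually at least $1/p$, since eventually $\Gamma\le\mathbb EL^*\le p$. ∎

### A.5 Proof of Theorem 3.3

Let $d=\lfloor p/1000\rfloor$. We may assume that $\log M\le\sqrt d$. Otherwise we construct $\lfloor e^{\sqrt d}\rfloor$ restrictions and repeat one of them, which changes the rate by a bounded factor. All order symbols below refer to $d\to\infty$ and are uniform in $M$. Set

$$
w=\frac{\log(dM)}{100},\qquad k=\lceil(dw)^{2/3}\rceil,\qquad m=\lfloor d/k\rfloor,\qquad A=\sqrt m,
$$

$$
H=\frac{k}{100},\qquad \Delta=AH,\qquad \omega=\frac{Aw}{(1.7\Delta)^2}.
$$

Then $w\to\infty$ and $w\le\sqrt k$. For large $d$,

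$$
13\le m\le d^{1/3},\quad m\asymp\frac{\sqrt k}{w},\quad \Delta\asymp r_{p,M},\quad Aw\asymp d^{1/6}w^{2/3},\quad 10^3\le\omega d^{3/2}\le10^4.
$$

Split $\mathbb R^p$ into signal blocks $1,\dots,m$ of dimension $k$, an auxiliary block $0$ of dimension $d$, and the remaining coordinates. Subscripts on $Y$, $Z$ and $\theta^0$ denote blocks. The parameter will vanish outside the signal blocks.

**Step 1: Codebooks and the prior.** A *word* is an element of $\{\pm0.1\}^k$, and so has squared norm $H$. Let

$$
F(y)=\sum_{r=1}^k\log\cosh(y_r/10).
$$

For a uniformly random word $x$, we have $\mathbb Ee^{x'y-F(y)}=1$. The density of $x+Z_i$ is $f_0=\phi\,e^{F-H/2}$, where $\phi$ is the standard Gaussian density. For every word,

$$
\phi(y-x)=e^{x'y-F(y)}f_0(y).\tag{A.6}
$$

Let $T=H-\int Ff_0$. This is the mutual information between $x$ and $x+Z_i$, so $T/k$ is a positive constant. Also $T=H/2-\mathrm{KL}(f_0\|\phi)\le H/2$.

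Put $J=\lceil d^{0.4}\rceil$ and $N=\lceil e^{T-2w}\rceil$. For each block $i\le m$, restriction $j\le M$ and $l\le J$, draw a list $\mathcal X_{ijl}$ of $N$ independent uniform words. Independently across blocks, let $\theta_i^0$ be a uniformly chosen entry among the $MJN$ entries of block $i$. Call this entry *true* and the others *false*. Define

$$
\iota_i(x)=x'Y_i-F(Y_i)-T.
$$

For a false entry $x$, Markov's inequality gives

$$
\Pr\{\iota_i(x)>z\mid Y,\theta^0\}\le e^{-T-z}.\tag{A.7}
$$

The convex conjugate $F^*$ is continuous on $[-0.1,0.1]^k$, with values in $[0,k\log2]$. Since $\nabla^2F\preceq I/100$,

$$
\beta_i(u):=F(Y_i)+F^*(u)-u'Y_i\ \ge\ 50\|u-\nabla F(Y_i)\|^2,\tag{A.8}
$$

and $\beta_i$ vanishes at $u=\nabla F(Y_i)$.

**Step 2: Auxiliary sets.** For integers $b\in[d,4d]$ and $\rho\in[98d,109d]$, put $\gamma=b/\sqrt{\rho d}\in[0.09,0.5]$. Let $\bar F(t)$ be the probability that the first coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $t$. Let $P_{b,\rho}$ consist of $\lceil1/\bar F(\gamma)\rceil$ independent uniform points on the sphere of radius $\sqrt\rho$.

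The coordinate density is proportional to $(1-t^2)^{(d-3)/2}$. Hence $\bar F(t+z)\le e^{-(d-3)tz}\bar F(t)$ for $t,z\ge0$. It follows that the largest cosine between $Z_0$ and a point of $P_{b,\rho}$ lies within $d^{-0.9}$ of $\gamma$, except with probability at most $3\exp(-0.05d^{0.1})$. Write $U=\|Z_0\|/\sqrt d$. With probability tending to one, all $O(d^2)$ pairs therefore satisfy

$$
\max_{\xi\in P_{b,\rho}}Z_0'\xi=bU+O(d^{0.1}).\tag{A.9}
$$

**Step 3: An event of constant probability.** Let $\mathcal E$ be the event that (A.9) and the following statements hold.

(a) We have $p/2\le\|Z\|^2\le2p$, and $\|Z_i\|\le2\sqrt k$ for $1\le i\le m$. For these $i$, each of

$$
F(Y_i)-(H-T),\qquad \iota_i(\theta_i^0),\qquad Z_i'\nabla F(Y_i)-\kappa H
$$

is at most $\sqrt k\log d$ in absolute value. Here $\kappa=\mathbb E\operatorname{sech}^2\{(0.1+\zeta)/10\}\in[0.98,1]$, with $\zeta\sim N(0,1)$.

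(b) Every false entry $x$ of every block $i$ satisfies $x'\theta_i^0\le0.2H$ and $\iota_i(x)\le100w$.

(c) We have $|U-1|\le2/\sqrt d$.

(d) Some block $i$ is *borderline*. This means that $|\iota_i(\theta_i^0)|\le w/2$, while every other entry in the same list has $\iota_i(x)\le-w$.

The three quantities in (a) are centered sums of $k$ independent sub-Gaussian variables with fixed laws. The last is centered by Stein's identity. Thus (a) has probability tending to one. By Hoeffding's inequality and (A.7), statement (b) fails with probability at most

$$
mMJN\{e^{-0.02k}+e^{-T}/(dM)\}=o(1).
$$

Chebyshev's inequality gives (c) probability at least $1/2$.

By the Berry–Esseen theorem, $\Pr\{|\iota_i(\theta_i^0)|\le w/2\}\gtrsim w/\sqrt k$. By (A.7), the other requirement in (d) has conditional failure probability at most $2e^{-w}$. The blocks are independent and $m\asymp\sqrt k/w$. So (d) has probability bounded away from zero, and it is independent of (c).

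Hence $\Pr(\mathcal E)\ge c_0$ for a universal $c_0>0$. By Fubini's theorem, we can fix the lists and auxiliary sets so that this inequality holds over the true entries and the noise alone.

**Step 4: The restrictions.** Fix $j$. A *label* consists of

$$
i\le m,\quad l\le J,\quad \nu\in\{0,1,2\},\quad x\in\mathcal X_{ijl},\quad u\in[-0.1,0.1]^k,\quad b\in[d,3d]\cap\mathbb Z.
$$

Let $v\in\mathbb R^{mk}$ equal $A\{\nu x+(2-\nu)u\}$ in block $i$ and zero elsewhere. Put

$$
\pi=b+\omega(b-2d)^2+A\{\nu T+(2-\nu)F^*(u)-w\mathbf 1_{\nu=1}\},
\qquad \Lambda_{il}=(2iJ+l)\lceil Aw\log d\rceil.
$$

For large $d$, we have $\|v\|^2\le d$, $0\le\pi\le4d$ and $\Lambda_{il}=O(d^{0.9}\log d)$. The points carrying this label are all $(v,\xi,0)$ such that $\xi\in P_{b+\Lambda_{il},\rho}$ for an integer $\rho$ with

$$
\big|\rho+\|v\|^2-100d-2\pi\big|\le1.\tag{A.10}
$$

At *stage* $(i,l)$, the *guard* is the set of all such points with $\nu\in\{0,2\}$. For each $b$, *probe* $b$ is the set of points with $\nu=1$ and that value of $b$. All these pieces are compact.

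Order the stages lexicographically. Within a stage, list the guard first and then the probes in increasing order of $b$. Let $K_{j,n}$ be the union of the first $n$ pieces, for $n\le n_*$.

To obtain a polynomial restriction, consider

$$
f_j(\theta)=1+\sum_{n\le n_*}\min\{1,\ d\operatorname{dist}(\theta,K_{j,n})\}.
$$

This is at most $n$ on $K_{j,n}$, and at least $n+1$ at distance $1/d$ or more from it. Choose $R$ so that the ball of radius $R-1$ contains all pieces. Approximate $f_j$ within $1/8$ by a polynomial on the ball of radius $3R$. Add a sufficiently high power of $\|\theta\|^2/(4R^2)$, and call the result $g_j$. With $c_n=(n+1/2)^2$,

$$
K_{j,n}\subset\{g_j^2\le c_n\}\subset\{\theta:\operatorname{dist}(\theta,K_{j,n})\le1/d\}.
$$

Take $\mathcal C=\{c_n:n\le n_*\}\cup\{\infty\}$.

Least squares maximizes the *score* $Y'\theta-\|\theta\|^2/2$. Call a point of $K_{j,n}$ a *near-fit* if its score is within one of the maximum over $K_{j,n}$. On $\mathcal E$, every point of $K_{j,n}$ within $1/d$ of $\hat\theta(j,c_n)$ is a near-fit, and the two losses differ by $o(1)$. It therefore suffices to study near-fits, each labeled by a piece among the first $n$.

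**Step 5: Scores and losses on $\mathcal E$.** Put $b^*=2d+(U-1)/(2\omega)$, so that $|b^*-2d|\le d/1000$. Use (A.9) and (A.10), and complete the square in $b$. The largest score among points with a given label is

$$
B_{il}+A\{\nu\iota_i(x)-(2-\nu)\beta_i(u)+w\mathbf 1_{\nu=1}\}-\omega(b-b^*)^2+o(Aw).\tag{A.11}
$$

Here $B_{il}=2AF(Y_i)+\Lambda_{il}U+B_0$, where $B_0$ is common to all labels.

Let $I=\max_{x\in\mathcal X_{ijl}}\iota_i(x)$. The best guard score at this stage is $B_{il}+2A\max(I,0)+o(Aw)$. The best score in probe $b$ exceeds it by

$$
A(w-|I|)-Aw\Big(\frac{b-b^*}{1.7\Delta}\Big)^2+o(Aw).\tag{A.12}
$$

A near-fit nearly maximizes the score within its own piece. If it lies in a probe, it also nearly matches the preceding guard. Consequently:

- if $\nu\le1$, then $\beta_i(u)=o(w)$;
- in a guard, $|b-b^*|=o(\Delta)$;
- in a probe, $\iota_i(x)\ge I-o(w)$, $|I|\le2w$, and $b\ge b^*-(1.7+o(1))\Delta$.

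For $\nu\le1$, statement (a) and (A.8) now give

$$
F^*(u)-u'\theta_i^0=\beta_i(u)-F(Y_i)+u'Z_i=T-H+\kappa H+o(k).
$$

By (A.10), the loss is $100d+\|\theta^0\|^2+2(\pi-v'\theta^0)+O(1)$. Thus every near-fit has loss

$$
L_0+2\{b-b^*+A\nu(H-x'\theta_i^0)+(2-\nu)\kappa\Delta\}+o(\Delta),\tag{A.13}
$$

where $L_0=100d+\|\theta^0\|^2+2b^*+4A(T-H)$.

For a guard, (A.13) is at least $L_0-o(\Delta)$. The same holds for a probe carrying a false entry, by (b) and $-1.7+0.8+0.98>0$. The unrestricted estimator has loss at least $p/2>L_0$.

**Step 6: Hindsight does better.** Let $i$ be a borderline block, with its true entry in $\mathcal X_{ijl}$. Use restriction $j$, and put $b_1=\lfloor b^*-1.15\Delta\rfloor$. Since $|I|\le w/2$ and $(1.15/1.7)^2<0.46$, formula (A.12) shows that probe $b_1$ beats its guard by at least $0.03Aw$.

This guard in turn beats all earlier stages:

- At an earlier stage $(i,l')$, scores are at most $B_{il'}+O(Aw)$ by (b). Meanwhile $B_{il}-B_{il'}\ge\frac12Aw\log d$.
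- At a stage $(i',l')$ with $i'<i$, the difference $(\Lambda_{il}-\Lambda_{i'l'})U$ is at least $\frac12JAw\gtrsim d^{0.56}$. By (a) and (b), the other terms in (A.11) offset at most $O(A\sqrt k\log d)=O(\sqrt d\log d)$ of it.

Consider the tolerance at which probe $b_1$ enters. Every near-fit lies in a probe of stage $(i,l)$ with $b\le b_1$. By (d) and Step 5, it carries the true entry. Formula (A.13) gives

$$
L^*\le L_0-0.3\Delta+o(\Delta).
$$

**Step 7: No rule finds this gain.** When a rule selects $(j,c_n)$, choose a label of a point of $K_{j,n}$ within $1/d$ of its fit. Do so using a fixed ordering of the finitely many pieces and entries. This produces a measurable guess consisting of a block and one of its entries.

By Steps 5 and 6, the regret on $\mathcal E$ is at least $\Delta/4$ unless the guess is the true entry of its block $i$ and $\iota_i(\theta_i^0)\le2w$.

Fix $i$, and condition on the other coordinates and on the rule's randomization. The regions of $Y_i$ on which different entries are guessed are disjoint. By (A.6), the density under entry $x$ is at most $e^{T+2w}f_0$ wherever $\iota_i(x)\le2w$. Averaging over the $MJN$ entries bounds the probability of the exception in block $i$ by $e^{T+2w}/(MJN)$. Summing over blocks gives at most

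$$
\frac{m\,e^{4w}}{MJ}\le d^{1/3+0.04-0.4}=o(1).
$$

Under the prior, the regret is therefore at least $\Delta/4\asymp r_{p,M}$ with probability at least $c_0/2$. The prior is supported on $\|\theta^0\|^2\le d/100$, which completes the proof. ∎

### A.6 Proof of Theorem 4.1

Use (A.3) and (A.4) with $\delta=\delta_*$. We have $L(\hat\alpha)\ge L^*$, $L^*\le L_s^*\le4\|Z\|^2$ and $\sqrt{L(\hat\alpha)}\le2\|Z\|+3\delta_*$. Hence

$$
|D(\hat\alpha)-L^*|\le L_s^*-L^*+C(\delta_*\|Z\|+\delta_*^2).
$$

By (4) and (A.5), the right side has expectation at most $Cr_{p,M}$.

Next, (A.1) gives

$$
D_0-\|Z\|^2=\frac{\|Z^*\|^2-\|Z\|^2}{t_1\tau}+\frac{\tau}{t_1}\|Z\|^2.
$$

The first numerator has mean zero and variance $4p(1-t_1^2)\le8p\tau$. So

$$
\mathbb E\big|D_0-\|Z\|^2\big|\le C\big(\sqrt{p/\tau}+\tau p\big)\le Cr_{p,M}.
$$

The result follows from $\widehat{\mathcal I}-\mathcal I=(D_0-\|Z\|^2)-\{D(\hat\alpha)-L^*\}$. ∎
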